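# Limit distribution of the maximal deviation of the nearest neighbour density estimator under an integrability condition, in dimension three and above

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a fixed point, the random part of the error of the nearest neighbour density estimator is asymptotically normal whatever the density. Confidence bands call for the law of its supremum, and limit theorems of that kind usually rest on smoothness. We show that in dimension $d\ge3$ integrability is enough. Let $k_n/\log n\to\infty$ and $k_n/n\to0$. We consider the largest relative deviation, over the whole of $\mathbb R^d$ and on the likelihood ratio scale, between the estimator and the mean of the density on the nearest neighbour ball. It has a Gumbel limit whose norming constants do not depend on the density. The only hypothesis is a weighted integrability condition, which for a compactly supported density $f$ reads $\int f^2\log^+f<\infty$. Neither continuity, nor a lower bound, nor any regularity of the support is required. An example shows that no exponent smaller than 2 works in all dimensions. Under the same condition, we also prove that the expected size of the Delaunay triangulation of the sample is asymptotically linear, with a constant that depends only on $d$.

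**Keywords:** Nearest neighbour estimator; confidence band; Gumbel distribution; spherical means; Delaunay triangulation.

**AMS Subject Classification:** 62G07; 62G15; 60G70; 60D05

## 1. Introduction

The asymptotic normality of the nearest neighbour density estimator goes back to Moore and Yackel [16], who assumed bounded derivatives. Berlinet and Levallois [2] replaced this assumption by a condition on ball measures. Berlinet and Servien [3] then determined, under an expansion of the small ball probability, exactly which numbers of neighbours lead to a limit law. One aim of this work is to make confidence statements about densities that may be discontinuous. Its results concern one point at a time, whereas a band has to hold at all points at once. For kernel estimators, limit laws of the maximal deviation were obtained by Bickel and Rosenblatt [4], Rio [20], and Giné, Koltchinskii and Sakhanenko [13], under regularity assumptions on the density.

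In dimension three and above, there is a geometric obstacle to a uniform theory for rough densities. A set of $n$ points can have far more than $n$ Delaunay simplices (see Erickson [12]). In the same way, a density can have far more than $1/p$ essentially different balls of probability $p$, most of them large and almost empty. These balls may dominate the supremum.

We prove in Section 2 that slightly more than square integrability, with a weight at infinity, rules this out. The maximal deviation over the whole space then has one and the same limit law for all such densities. To our knowledge this is new even for the class of bounded densities with compact support. In Section 3 we construct densities for which the limit law fails.

## 2. Definitions and results

Let $X_1,X_2,\dots$ be independent random vectors in $\mathbb R^d$ with law $\mu$ and Borel density $f$ with respect to the Lebesgue measure $\lambda$. Throughout, $d\ge3$, the norm is Euclidean and $V_d$ is the volume of the unit ball. Let $B_n(x)$, of radius $R_n(x)$, be the smallest closed ball with centre $x$ that contains $k_n$ of the points $X_1,\dots,X_n$. The estimator and the mean of $f$ on this ball are

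$$f_{k_n}(x)=\frac{k_n}{n\lambda(B_n(x))},\qquad \bar f_n(x)=\frac{\mu(B_n(x))}{\lambda(B_n(x))}.$$

We work under the uniform consistency conditions of Devroye and Wagner [10],

$$k_n/\log n\to\infty,\qquad k_n/n\to0. \tag{1}$$

A general density cannot be estimated uniformly, so we compare $f_{k_n}$ with $\bar f_n$. Put $\chi(v)=v-1-\log v$ and

$$c_n(x)=\sqrt{k_n}\Big(1-\frac{\bar f_n(x)}{f_{k_n}(x)}\Big),\qquad M_n=\sup_{x\in\mathbb R^d}k_n\,\chi\Big(\frac{\bar f_n(x)}{f_{k_n}(x)}\Big).$$

The quantity under the supremum is close to $c_n(x)^2/2$. Using $\chi$ allows us to cover the whole range (1). Finally, let

$$L_n=\log(n/k_n),\qquad \ell_n=L_n+(d-\tfrac12)\log L_n .$$

### 2.1. Earlier results

For fixed $x$, the law of $c_n(x)$ does not depend on $f$ and tends to $\mathcal N(0,1)$ [16]. Berlinet and Servien combined this fact with an analysis of the bias.

**Theorem 2.1** ([3]): *Let $k_n\to\infty$, $k_n/n\to0$ and $f(x)>0$. Assume that the mean of $f$ on the ball of centre $x$ and radius $r$ is $f(x)+C_xr^{\alpha_x}+o(r^{\alpha_x})$, with $C_x\neq0$ and $\alpha_x>0$. Then $\sqrt{k_n}\,(f_{k_n}(x)/f(x)-1)$ has a limit law exactly when $k_n^{1+d/(2\alpha_x)}/n$ has a finite limit, and this law is normal.*

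For the supremum, Vapnik–Chervonenkis inequalities give $\sup_x|c_n(x)|=O_P(\sqrt{\log n})$ for every density (Chaudhuri and Dasgupta [6]; see Portier [18] for recent bounds of this type). The resulting bands are conservative. Resampling is another way to calibrate bands, which avoids identifying a limit law (Chernozhukov, Chetverikov and Kato [8]).

Györfi, Henze and Walk [14] obtained a Gumbel law for the largest probability of a first neighbour ball centred at a sample point, under doubling and overlap conditions. Chan [5] found tail asymptotics for scan statistics of a homogeneous Poisson process. On the geometric side, Dwyer [11] proved that the Delaunay triangulation of a uniform sample from a ball has linear expected size.

We shall need the Pickands constant of the Gaussian field $Z$ on $\mathbb R^d$ with mean $-\|z\|$ and covariance $\|z\|+\|z'\|-\|z-z'\|$. It is known [17, 19] that the limits

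$$H_d(a)=\lim_{l\to\infty}(al)^{-d}\,E\max_{j\in\{0,\dots,l-1\}^d}e^{Z(aj)},\qquad H_d=\lim_{a\downarrow0}H_d(a) \tag{2}$$

exist, and that $0<H_d<\infty$.

### 2.2. Main results

Our hypothesis on the density is

$$\int g\log^+g\;d\mu<\infty,\qquad\text{where } g(x)=(1+\|x\|^2)^df(x). \tag{H}$$

For compactly supported $f$, it is equivalent to $\int f^2\log^+f<\infty$. It also holds when $f$ is bounded and has a finite moment of some order greater than $2d$. In particular, it holds for the uniform law on any bounded Borel set of positive volume.

**Theorem 2.2:** *Suppose that $d\ge3$ and that (1) and (H) hold. Then, for every real $t$,*

$$P(M_n\le \ell_n+t)\longrightarrow\exp(-\gamma_de^{-t}),\qquad \gamma_d=\frac{2^d\,V_{d-1}^d\,H_d}{\sqrt\pi\;V_d^{d-1}} .$$

**Corollary 2.3:** *Under the same conditions, let $\exp(-\gamma_de^{-t})=1-\alpha$, and let $v_n^-<1<v_n^+$ be the solutions of $k_n\chi(v)=\ell_n+t$. Then*

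$$P\big(v_n^-f_{k_n}(x)\le\bar f_n(x)\le v_n^+f_{k_n}(x)\ \text{ for all }x\in\mathbb R^d\big)\longrightarrow1-\alpha .$$

*If moreover $k_n/(\log n)^3\to\infty$, Theorem 2.2 also holds with $\frac12\sup_xc_n(x)^2$ in place of $M_n$.*

The first assertion restates the theorem. The second follows from $k\chi(1-c/\sqrt k)=c^2/2+O(|c|^3/\sqrt k)$. If a modulus of continuity of $f$ is known, widening the interval by its value at $R_n(x)$ gives a band for $f$ itself, of asymptotic level at least $1-\alpha$.

The main step is a result on random spheres. A *generalised ball* is a closed ball, a closed half-space or the complement of an open ball. For $\mu^{\otimes(d+1)}$-almost every $(y_0,\dots,y_d)$, a unique sphere passes through these points. Call its two closed sides $D^{\rm in}$ and $D^{\rm out}$, and define a measure on generalised balls by

$$\nu(\mathcal S)=\mu^{\otimes(d+1)}\{D^{\rm in}\in\mathcal S\}+\mu^{\otimes(d+1)}\{D^{\rm out}\in\mathcal S\}.$$

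Let $\Delta_d$ be the mean volume of the simplex spanned by $d+1$ independent uniform points of the unit sphere $S^{d-1}$, and put $\kappa_d=d!\,d^dV_d\Delta_d$.

**Theorem 2.4:** *Suppose that $d\ge3$ and that (H) holds. As $q_0\to0$, uniformly over the intervals $J\subset(0,q_0]$,*

$$\nu\{D:\mu(D)\in J\}=(\kappa_d+o(1))\int_Jq^{d-1}dq. \tag{3}$$

*The expected number of $d$-simplices in the Delaunay triangulation of $X_1,\dots,X_n$ is equivalent to $\kappa_dn/(d(d+1))$.*

For $d=3$ this is $24\pi^2n/35$, the classical value for a homogeneous Poisson process. For Theorem 2.2 it is essential that $J$ may be arbitrarily short.

Some local condition and some condition on the tails are both needed.

**Theorem 2.5:** *Let $d\ge3$, $m=\lceil d/2\rceil$ and $1\le r<2m/(m+1)$. There are a compactly supported density $f\in L^r$ and a number $\eta'>0$ such that, for every sequence satisfying (1),*

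$$P\big(M_n\ge(1+\eta')L_n\big)\to1 .$$

*There is also a bounded density, with unbounded support, that has this property.*

Thus every exponent $r>2$ is sufficient for compactly supported densities in all dimensions $d\ge3$, and no exponent $r<2$ is. For fixed $d$, we do not settle the range $2m/(m+1)\le r\le2$.

### 2.3. Proofs

Theorem 2.4 follows from Lemmas 2.6 to 2.9. Theorem 2.2 is deduced from it through Lemmas 2.10 to 2.14. Theorem 2.5 is proved in Section 3. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $q$ or $x$.

Stein's maximal theorem [23] states that, for $d\ge3$ and Borel $\phi\in L^2$, the function $\sup_{r>0}\int_{S^{d-1}}|\phi(x+r\omega)|\,d\omega$ has $L^2$ norm at most $C\|\phi\|_2$. Approximating $\phi$ by continuous functions, we find that for almost every $x$

$$r\mapsto\phi(x+r\,\cdot)\ \text{ is continuous from }[0,\infty)\text{ into }L^1(S^{d-1}). \tag{4}$$

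Such a point is called *regular* for $\phi$. Note that (H) implies $f\in L^2$.

Let $D_q(x)$ be the smallest closed ball with centre $x$ and mass $q$. Its radius $\rho=\rho_q(x)$ is 1-Lipschitz in $x$. Let $\sigma$ be the measure on $\partial D_q(x)$ with density $f/(2\rho)$ with respect to surface area, and let $s$ be its total mass. Let $\bar\Delta$ be the mean volume of the simplex spanned by $d+1$ independent points of law $\sigma/s$, with $\bar\Delta=0$ if $s=0$. We use the normalised quantities

$$S=q^{2/d-1}s,\qquad S_h=q^{2/d-1}\sigma\{f>h\},\qquad U=\bar\Delta/q,\qquad R=q^{-1/d}\rho .$$

Write $\Delta$ for the volume of a simplex. The spherical Blaschke–Petkantschin formula ([22], Theorem 7.3.1) says that, for $y_i=x+r\omega_i$,

$$dy_0\cdots dy_d=d!\,r^{d^2-1}\Delta(\omega_0,\dots,\omega_d)\,dx\,dr\,d\omega_0\cdots d\omega_d .$$

Multiplying by $\prod f(y_i)$ and integrating out the $\omega_i$ gives $2^dd!\,s^{d+1}\bar\Delta\,dx\,d(r^2)$. Since $dq=s\,d(r^2)$, the restriction of $\nu$ to ordinary balls is the image under $(x,q)\mapsto D_q(x)$ of

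$$q^{d-1}F_q(x)\,dx\,dq,\qquad F_q=2^dd!\,S^dU. \tag{5}$$

At a regular point with $f(x)>0$ we have, as $q\to0$, the equivalences $q\sim V_df(x)\rho^d$, $s\sim\frac d2V_df(x)\rho^{d-2}$ and $\bar\Delta\sim\Delta_d\rho^d$. Hence

$$F_q(x)\to\kappa_df(x). \tag{6}$$

The difficulty is to integrate (6). In the next four lemmas, $\mu$ is a non-zero finite measure whose density vanishes outside a closed ball $\mathbb B$ and satisfies $\int f^2\log^+f<\infty$, and $0<q<\mu(\mathbb B)$.

The first lemma uses the convexity that underlies the distance to a measure of Chazal, Cohen-Steiner and Mérigot [7].

**Lemma 2.6:** *We have $\int S^dU^2\,dx\le C$.*

**Proof:** Put $\Phi(x)=\int_{D_q(x)}y\,d\mu(y)$, a point of $q\mathbb B$. The ball $D_q(x)$ minimises $\int_A\|y-x\|^2d\mu(y)$ among the sets $A$ of mass $q$. Writing this at $x$ and at $x'$ and adding, we get

$$\langle\Phi(x)-\Phi(x'),x-x'\rangle\ge0. \tag{7}$$

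Let $x$ be regular, with $s>0$, and put $\zeta(z)=\rho_q(x+z)^2-\rho^2=O(\|z\|)$. In the direction $\omega$ from $x$, the boundary of $D_q(x+z)$ lies at squared distance $\rho^2+2\rho\langle z,\omega\rangle+\zeta(z)+O(\|z\|^2)$. By (4), for every continuous $\varphi$,

$$\int_{D_q(x+z)}\varphi\,d\mu-\int_{D_q(x)}\varphi\,d\mu=\int\varphi(y)\big(2\langle z,y-x\rangle+\zeta(z)\big)d\sigma(y)+o(\|z\|).$$

The choice $\varphi=1$ determines $\zeta(z)$ up to $o(\|z\|)$. The choice $\varphi(y)=y$ then shows that $\Phi$ has derivative $2s\Gamma$ at $x$, where $\Gamma$ is the covariance matrix of $\sigma/s$. This matrix is positive definite.

The map $\Phi$ is injective on the set of such points. Indeed, if $\Phi(x)=\Phi(x')$, then (7) makes $\langle\Phi,x'-x\rangle$ constant on the segment $[x,x']$, which forces $x'=x$. The area formula therefore gives

$$\int\det(2s\Gamma)\,dx\le q^d\lambda(\mathbb B).$$

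The mean squared volume of the random simplex is $(d+1)\det\Gamma/d!$. So $\int s^d\bar\Delta^2dx\le Cq^d$, as claimed. □

The second lemma combines Plancherel's formula with an interpolation of Landau–Kolmogorov type.

**Lemma 2.7:** *For all $h,\tau>0$,*

$$\lambda\{x\in\mathbb B:S_h\ge\tau\}\le C\tau^{-d}\int_{\{f>h\}}f^2 .$$

**Proof:** Let $X$ be the set on the left, which we may suppose of positive measure, and let $\phi=f1_{\{f>h\}}$. Let $\mathsf m$ be the image of the measure $1_X(x)\phi(y)\,dx\,dy$ under the map $(x,y)\mapsto\|x-y\|^2-\rho_q(x)^2$. Then $\mathsf m(-\infty,0]\le q\lambda(X)$, and

$$\widehat{\mathsf m}(\xi)=\int_Xe^{i\xi(\|x\|^2-\rho_q(x)^2)}\int e^{-2i\xi\langle x,y\rangle}e^{i\xi\|y\|^2}\phi(y)\,dy\,dx .$$

The Cauchy–Schwarz inequality and Plancherel's formula give

$$|\widehat{\mathsf m}(\xi)|\le CA|\xi|^{-d/2},\qquad A=\lambda(X)^{1/2}\|\phi\|_2 .$$

Since $d\ge3$, the measure $\mathsf m$ has a continuous density $\mathsf m'$.

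Take a bounded kernel $K$ supported in $[-1,0]$, with integral 1 and with vanishing moments of orders $1,\dots,d-1$. Then $|1-\widehat K(\xi)|\le C\min(1,|\xi|^d)$. Fourier inversion shows that, for every $\varepsilon>0$,

$$\mathsf m'(0)\le\Big|\int\varepsilon^{-1}K(z/\varepsilon)\,d\mathsf m(z)\Big|+CA\int|\xi|^{-d/2}\min(1,|\varepsilon\xi|^d)\,d\xi\le \frac{Cq\lambda(X)}{\varepsilon}+CA\varepsilon^{d/2-1}.$$

With $\varepsilon^{d/2}=q\lambda(X)/A$, this becomes

$$\mathsf m'(0)\le Cq^{1-2/d}\lambda(X)^{1-1/d}\|\phi\|_2^{2/d}.$$

On the other hand, $\mathsf m'(0)$ is the limit of $\mathsf m[0,\varepsilon]/\varepsilon$ as $\varepsilon\to0$. By (4) and Fatou's lemma,

$$\mathsf m'(0)\ge\int_X\sigma\{f>h\}\,dx\ge\tau q^{1-2/d}\lambda(X).$$

Comparing the two bounds gives the result. □

**Lemma 2.8:** *If $0<S<\infty$ and $S_h\le S/2$, then*

$$S\le Ch\,U^{(d-1)/(d+1)}R^{-2/(d+1)}\le C'h\,U^{1-2/d}.$$

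**Proof:** We first find an open ellipsoid $\mathcal E$ with $\sigma(\mathcal E)\ge3s/4$ and $\lambda(\mathcal E)\le C\bar\Delta$. Let $W$ have law $\sigma/s$. By John's theorem, after a linear change of variables,

$$\|\xi\|\le E|\langle W-EW,\xi\rangle|\le\sqrt d\,\|\xi\|\quad\text{for all }\xi .$$

In these coordinates, the open ball of centre $EW$ and radius $4d^{3/2}$ has probability at least $3/4$. The mean distance from $W$ to any hyperplane is at least $1/2$. Choosing the vertices one at a time, we see that the random simplex has mean volume at least $2^{-d}/d!$. Undoing the change of variables gives $\mathcal E$.

The affine isoperimetric inequality ([21], Section 10.5) states that a convex body $K$ with Gauss curvature $\mathsf k$ satisfies $\int_{\partial K}\mathsf k^{1/(d+1)}\le C\lambda(K)^{(d-1)/(d+1)}$. Applied to $\bar{\mathcal E}\cap D_q(x)$, it bounds the area of $\mathcal E\cap\partial D_q(x)$ by $C(\rho\bar\Delta)^{(d-1)/(d+1)}$. Therefore

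$$s/4\le\sigma(\mathcal E\cap\{f\le h\})\le Ch\rho^{-1}(\rho\bar\Delta)^{(d-1)/(d+1)} .$$

This is the first inequality. The second follows from $U\le V_dR^d$. □

**Lemma 2.9:** *As $q\to0$, $F_q\to\kappa_df$ in $L^1(\mathbb B)$.*

**Proof:** Fix $A\ge1$. By Lemma 2.6, the integral of $S^dU$ over $\{U>A\}$ is at most $C/A$.

Put $h_j=c2^j/A$, with $c$ small. On the subset of $\mathbb B$ where $U\le A$ and $2^j\le S<2^{j+1}$, Lemma 2.8 forces $S_{h_j}>S/2$. By Lemma 2.7, the integral of $S^dU$ over this subset is at most

$$CA\int_{\{f>h_j\}}f^2 .$$

These bounds do not depend on $q$. They are summable over $j\ge0$ because $\int f^2\log^+f<\infty$. Hence the family $(F_q)$ is uniformly integrable on $\mathbb B$.

In view of (6), it remains to show that $S^dU\to0$ in measure on $\mathbb B\cap\{f=0\}$. At almost every point of this set, $R\to\infty$. Fix $\varepsilon,h>0$. The set where $S^dU>\varepsilon$ and $U>A$ has measure at most $C/(\varepsilon A)$. Where $S^dU>\varepsilon$ and $U\le A$, we have $S^d>\varepsilon/A$, so Lemma 2.8 forces $S_h>S/2$ once $R$ is large. By Lemma 2.7,

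$$\limsup_{q\to0}\lambda\{x\in\mathbb B:f=0,\ S^dU>\varepsilon\}\le\frac C{\varepsilon A}+\frac{CA}\varepsilon\int_{\{f>h\}}f^2 .$$

Let $h\to\infty$ and then $A\to\infty$. □

**Proof of Theorem 2.4**

We return to the probability measure $\mu$ satisfying (H). By (5), (6) and Fatou's lemma, for every fixed Borel set $G$,

$$\nu\{D\text{ is a ball centred in }G,\ \mu(D)\in J\}\ge(\kappa_d\mu(G)-o(1))\int_Jq^{d-1}dq, \tag{8}$$

uniformly in $J$. With $G=\mathbb R^d$, this is the lower bound in (3).

Under stereographic projection, generalised balls become spherical caps. A cap of mass at least $1/2$ has a radius bounded below, so it contains one of finitely many small caps that avoid the pole. There are therefore closed balls $\mathbb B_1,\dots,\mathbb B_I$ such that every generalised ball of mass at most $1/2$ is disjoint from one of them. Let $\mathbb B_0$ be a large closed ball containing them all.

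Lemma 2.9, applied to the restriction of $\mu$ to $\mathbb B_0$, shows that the balls contained in $\mathbb B_0$ contribute at most $(\kappa_d+o(1))\int_Jq^{d-1}dq$ to (3).

Now consider the generalised balls that are disjoint from $\mathbb B_i$ and not contained in $\mathbb B_0$. Let $\mu_i$ be the image, under inversion in $\partial\mathbb B_i$, of the restriction of $\mu$ to the exterior of $\mathbb B_i$. If $\mu_i=0$, there is nothing to count. Otherwise, the density of $\mu_i$ at the image of $y$ is at most $Cg(y)$, so by (H) Lemma 2.9 applies to $\mu_i$.

Inversion preserves generalised balls and their masses, and hence commutes with the construction of $\nu$. It sends the generalised balls under consideration to ordinary balls inside $\mathbb B_i$ which meet $K_i$, the closure of the image of $\mathbb R^d\setminus\mathbb B_0$. For $\mu_i$-almost every $x\notin K_i$, the ball with centre $x$ and $\mu_i$-mass $q$ misses $K_i$ when $q$ is small. By (5) and Lemma 2.9, the contribution to (3) is at most

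$$(\kappa_d\,\mu_i(K_i)+o(1))\int_Jq^{d-1}dq .$$

Since $\mu_i(K_i)=1-\mu(\mathbb B_0)$, letting $\mathbb B_0$ increase to $\mathbb R^d$ proves (3).

The expected number of Delaunay simplices is

$$\binom n{d+1}\int(1-\mu(D))^{n-d-1}d\nu(D),$$

where the integral is over ordinary balls. By (3) and (8), it is equivalent to $\frac{n^{d+1}}{(d+1)!}\,\kappa_d\,\frac{(d-1)!}{n^d}$. □

The next lemma turns (3) into packing bounds, in the spirit of the random sampling method of Clarkson and Shor [9].

**Lemma 2.10:** *Let $\tilde\mu$ be a finite measure giving mass at most $\beta$ to every sphere and every hyperplane, and let $0<\varepsilon\le\tilde\mu(\mathbb R^d)-\beta$. Let $D$ be a generalised ball. Consider the $(d+1)$-tuples of distinct points that lie on a unique sphere or hyperplane, one of whose closed sides $D'$ satisfies*

$$\tilde\mu(D\triangle D')\le(d+1)(\varepsilon+2\beta).$$

*These tuples have $\tilde\mu^{\otimes(d+1)}$-measure at least $\varepsilon^{d+1}$.*

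**Proof:** The linear span of $1$, the coordinates of $y$, and $\|y\|^2$ has dimension $d+2$. Write $D=\{Q\le0\}$ with $Q$ in this space. We choose the points one at a time and modify $Q$ at each step.

Suppose that $Q\neq0$ vanishes at the $i\le d$ points already chosen. Take $Q^*$, linearly independent of $Q$, that also vanishes at them, and put $Q_\tau=Q\cos\tau+Q^*\sin\tau$. Each $y$ with $Q(y)\ne0$ is a zero of $Q_\tau$ for exactly one $\tau=\tau(y)$ in $(0,\pi)$. The points $y$ for which $\tilde\mu\{\tau(\cdot)<\tau(y)\}\le\varepsilon$ form a set of mass at least $\varepsilon$.

Choose the next point $y$ in that set, and replace $Q$ by $Q_{\tau(y)}$. The set $\{Q\le0\}$ changes only on $\{\tau(\cdot)<\tau(y)\}$ and on the two zero sets, hence by a mass of at most $\varepsilon+2\beta$. The new point imposes a new linear condition, since the previous $Q$ did not vanish there. After $d+1$ steps, Fubini's theorem gives the result. □

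In Lemmas 2.11 to 2.14, $N$ is a Poisson process with intensity $n\mu$, where $n$ need not be an integer. Write $k=k_n$, fix $t$, and let $p=p_n$ satisfy

$$w:=k\chi(np/k)=\ell_n+t+o(1). \tag{9}$$

There are two cases, $np<k$ and $np>k$, and we treat them together. Put

$$\theta=\log\frac k{np},\qquad u=|\theta|\sqrt k,\qquad\psi=\frac{e^{-w}}{u\sqrt{2\pi}},\qquad\Lambda=\frac{u^{2d}}p .$$

By (1), we have $\theta\to0$, $u^2\sim2L_n$, $n\theta^2\sim u^2/p$ and

$$\Lambda\psi\to2^{d-1}\pi^{-1/2}e^{-t}. \tag{10}$$

Let $\mathcal D=\{D_p(x):x\in\mathbb R^d\}$ and

$$Y(D)=\theta\,(N(D)-k),\qquad\delta(D,D')=\tfrac12n\theta^2\mu(D\triangle D').$$

Lemma 2.10 with $\tilde\mu=\mu$ gives, for $0<\varepsilon\le1$,

$$\nu\{D':\mu(D\triangle D')\le\varepsilon\}\ge c\,\varepsilon^{d+1}. \tag{11}$$

Take $\varepsilon=v/(n\theta^2)$ with $0<v\le1$. For a subset of $\mathcal D$ whose $\delta$-distances all exceed $v$, the neighbourhoods in (11) are disjoint. By (3), their union has $\nu$-measure at most $Cp^{d-1}\varepsilon$. Thus

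$$\text{a $v$-separated subset of $\mathcal D$ has at most } C\Lambda v^{-d}\text{ elements.} \tag{12}$$

The following estimates use the standard change of measure for scan statistics, as in Chan [5].

**Lemma 2.11:** *For large $n$, the following statements hold.*

*(i) If $n\mu(D)$ and $n\mu(D')$ equal $np+O(1)$, and $\delta(D,D')\le v$ with $\theta^2\le v\le1$, then*

$$P\{Y(D)\ge-1,\ Y(D)-Y(D')\ge v^{1/4}\}\le C\psi v^{d+1}.$$

*(ii) For $D,D'\in\mathcal D$, possibly equal,*

$$P\{Y(D)\ge-1,\ Y(D')\ge-1\}\le C\psi e^{-\delta(D,D')/6}.$$

*(iii) Let $r$ be fixed, and let $D_0,\dots,D_r\in\mathcal D$ satisfy $\delta(D_i,D_j)\to\|z_i-z_j\|$, where $z_0=0$. Then, for every real $y$,*

$$P\{\max_iY(D_i)\ge y\}\sim\psi e^{-y}E\max_ie^{Z(z_i)} .$$

**Proof:** Let $P_D$ be the law under which the intensity is multiplied by $e^\theta$ on $D$. Then $dP_D/dP=e^{Y(D)}/Ee^{Y(D)}$, and $Ee^{Y(D)}=e^{-w}$ when $\mu(D)=p$.

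If $\mu(A)\ge p/2$, every value of $N(A)$ has $P_A$-probability at most $C/\sqrt k$. Let the variable $\xi$ and the event $\mathcal A$ depend only on the points outside $A$. Conditioning on those points and summing a geometric series, we obtain

$$P\{\theta N(A)+\xi\ge-1,\ \mathcal A\}\le Cu^{-1}E\big[e^{\theta N(A)+\xi}1_{\mathcal A}\big]. \tag{13}$$

(i) By (13) with $A=D\cap D'$, the probability is at most $C\psi\,P_D\{Y(D)-Y(D')\ge v^{1/4}\}$. Under $P_D$, the difference $Y(D)-Y(D')$ has mean $O(v+|\theta|)=O(\sqrt v)$. Its cumulant of order $j\ge2$ is $O(|\theta|^{j-2}v)=O(v^{j/2})$. Apply Markov's inequality with the moment of order $4(d+1)$.

(ii) With $\delta=\delta(D,D')$, direct calculation gives

$$Ee^{(Y(D)+Y(D'))/2}=\exp\big(-w-n\mu(D\setminus D')(e^{\theta/2}-1)^2\big)\le e^{-w-\delta/5}.$$

If $\mu(D\cap D')\ge p/2$, use (13). Otherwise $\delta\ge u^2/3$, so $u\le Ce^{\delta/30}$ and Markov's inequality suffices.

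(iii) Put $A=\bigcap_iD_i$ and $\xi=\max_i(Y(D_i)-Y(D_0))$. The probability equals

$$e^{-w}E_{D_0}\big[e^{-Y(D_0)}1\{Y(D_0)\ge y-\xi\}\big].$$

Under $P_{D_0}$, the differences $Y(D_i)-Y(D_0)$ have means tending to $-\|z_i\|$. The variance of $Y(D_i)-Y(D_j)$ tends to $2\|z_i-z_j\|$, and the higher joint cumulants tend to zero. So $\xi$ converges in law to $\max_iZ(z_i)$. Moreover, $E_{D_0}e^{2\xi}$ is bounded.

Condition on the points outside $A$, which determine $\xi$. We have $Y(D_0)=\theta(N(A)-E_{D_0}N(A))+O_P(1)$, and $1/|\theta|=o(\sqrt k)$. By the local limit theorem for $N(A)$, the conditional expectation is

$$(1+o_P(1))\,\frac{e^{\xi-y}}{u\sqrt{2\pi}} .$$

It is also bounded by $Ce^{\xi-y}/u$. The result follows by uniform integrability. □

**Lemma 2.12:** *Let $0<b\le7^{-4}$. Let $\mathcal F\subset\mathcal D$ be a non-random finite set such that every member of $\mathcal D$ is within $\delta$-distance $b$ of $\mathcal F$. Then*

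$$\limsup_n P\Big\{\sup_{\mathcal D}Y\ge0,\ \max_{\mathcal F}Y<-7b^{1/4}\Big\}\le Cb,$$

*where $C$ does not depend on $b$.*

**Proof:** Put $v_i=2^{-i}b$, and choose $I$ with $\theta^2\le v_I<2\theta^2$. Let $\mathcal F_0=\mathcal F$, and for $1\le i\le I$ let $\mathcal F_i$ be a maximal $v_i$-separated subset of $\mathcal D$. Link each member of $\mathcal F_{i+1}$ to a member of $\mathcal F_i$ within distance $v_i$. Call the link *broken* if the event of Lemma 2.11(i) occurs with $v=v_i$.

By (12), some link is broken with probability at most $C\Lambda\psi\sum_iv_i\le Cb$. Since $\sum_{i\ge0}2^{-i/4}<7$, it remains to prove that

$$P\Big\{\sup_{\mathcal D}Y\ge0,\ \max_{\mathcal F_I}Y<-2v^{1/4}\Big\}\to0,\qquad\text{where } v=K\theta^2,\ K=(d+1)(2d+3). \tag{14}$$

Let $\mathcal S$ be the set of generalised balls $D'$ that satisfy $|n\mu(D')-np|\le K$ and lie within distance $v$ of $\mathcal F_I$. Link each of them to the first member of $\mathcal F_I$ within that distance, and define broken links with this value of $v$. By (3), $\nu(\mathcal S)\le Cp^{d-1}/n$.

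Suppose that the event in (14) occurs, and take $D\in\mathcal D$ with $Y(D)\ge0$. Almost surely, no sphere or hyperplane contains $d+2$ points of $N$. Apply Lemma 2.10 with $\tilde\mu=n\mu+N$, $\beta=d+1$ and $\varepsilon=1$. It provides a set of tuples, of $\tilde\mu^{\otimes(d+1)}$-measure at least 1, each of which defines some $D'\in\mathcal S$ with $Y(D')\ge-K|\theta|$.

Deleting the points of the tuple from $N$ changes every value of $Y$ by at most $(d+1)|\theta|$. As $|\theta|=o(v^{1/4})$, the link from $D'$ is broken for the process obtained after this deletion. By the multivariate Mecke formula ([15], Chapter 4) and Lemma 2.11(i), the expected measure of the tuples with this property is at most

$$(2n)^{d+1}\,\nu(\mathcal S)\,C\psi v^{d+1}\le C\Lambda\psi\theta^2\to0 .$$

Markov's inequality gives (14). □

By (4) and the theorems of Egorov and Lusin, there are compact sets $G$, with $\mu(G)$ arbitrarily close to 1, such that the restriction of $f$ to $G$ is continuous and positive and

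$$\sup_{x\in G}\int_{S^{d-1}}|f(x+r\omega)-f(x)|\,d\omega\to0\quad\text{as }r\to0. \tag{15}$$

Fix such a set, and put $\epsilon_n=p^{1/d}/u^2$ and $\beta(x)=V_{d-1}V_d^{1/d-1}f(x)^{1/d}$.

**Lemma 2.13:** *(i) Uniformly for $x\in G$ and for $z,z'$ in a bounded set,*

$$\delta\big(D_p(x+\epsilon_nz),D_p(x+\epsilon_nz')\big)\to\beta(x)\|z-z'\| .$$

*(ii) For large $n$ and all $x,x'\in G$,*

$$\delta(D_p(x),D_p(x'))\ge c\min(\|x-x'\|/\epsilon_n,\ u^2).$$

**Proof:** By (15), $\rho=\rho_p(x)\sim(p/(V_df(x)))^{1/d}$ uniformly on $G$, so $\epsilon_n=o(\rho)$.

(i) The two spheres lie in a shell of width $O(\epsilon_n)$ around $\partial D_p(x)$. By (15), the integral of $|f-f(x)|$ over this shell is $o(\epsilon_n\rho^{d-1})$. Both balls have the same mass as $D_p(x)$, so their radii are $\rho+o(\epsilon_n)$. Their symmetric difference therefore has mass

$$2f(x)V_{d-1}\rho^{d-1}\epsilon_n\big(\|z-z'\|+o(1)\big).$$

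(ii) We may suppose that $\rho\ge\rho_p(x')$. Put $h=\min(\|x-x'\|,\rho)$. The points $x+r\omega$ with $\rho-h/4<r<\rho$ and $\langle\omega,x-x'\rangle\ge\|x-x'\|/2$ belong to $D_p(x)\setminus D_p(x')$. By (15), they have mass at least $c\rho^{d-1}h$. □

Let $p_-<k/n<p_+$ both satisfy (9), and define

$$E_-=\{N(D_{p_-}(x))\ge k\text{ for some }x\},\qquad E_+=\{N(D_{p_+}(x))<k\text{ for some }x\}.$$

**Lemma 2.14:** *We have*

$$P(E_\pm)\to1-\exp(-\tfrac12\gamma_de^{-t}),\qquad P(E_-\cup E_+)\to1-\exp(-\gamma_de^{-t}).$$

**Proof:** For the corresponding value of $p$, each of the two events lies between $\{\sup_{\mathcal D}Y>0\}$ and $\{\sup_{\mathcal D}Y\ge0\}$. We carry out the following construction for both values.

*Blocks.* Fix $a>0$, an integer $l\ge1$ and a level $y\ge-1$. Divide space into half-open cubes of side $(l^2+l)a\epsilon_n$ aligned with the lattice $a\epsilon_n\mathbb Z^d$, and keep the cubes that meet $G$. Since $G$ is compact, they contain $(\lambda(G)+o(1))a^{-d}\Lambda$ lattice points. In each of them, the *block* consists of the $l^{2d}$ lattice points of the lower corner subcube. Say that a block *exceeds* $y$ if $Y(D_p(z))\ge y$ at one of its points $z$.

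By Lemmas 2.11(iii) and 2.13(i), compactness and (10), the expected number of blocks exceeding $y$ tends to

$$\frac{2^{d-1}e^{-t-y}}{\sqrt\pi}\int_G\big(a(l^2+l)\big)^{-d}\,E\max_{j\in\{0,\dots,l^2-1\}^d}e^{Z(a\beta(x)j)}\,dx .$$

Let $l\to\infty$ and then $a\to0$. By (2) and dominated convergence, this expression tends to

$$\tfrac12\gamma_de^{-t-y}\mu(G). \tag{16}$$

*Poisson approximation.* We use the theorem of Arratia, Goldstein and Gordon [1]. Suppose that each event of a finite family is independent of the family of its non-neighbours. Then the probability that none occurs differs from $\exp(-\sum_iP(A_i))$ by at most $b_1+b_2$. Here $b_1$ is the sum of $P(A_i)P(A_j)$ over neighbours, including $i=j$, and $b_2$ is the sum of $P(A_i\cap A_j)$ over distinct neighbours.

Declare two blocks to be neighbours if a ball of one meets a ball of the other. The radii are $O(p^{1/d})$, so each block has $O(u^{2d})$ neighbours. Hence $b_1=O(\Lambda u^{2d}\psi^2)=O(p)$.

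An exceedance for $p_-$ is an increasing event, and one for $p_+$ is a decreasing event. By the Harris inequality ([15], Chapter 20), such pairs contribute at most $b_1$ to $b_2$.

For distinct retained lattice points $z,z'$ attached to the same $p$, and for large $n$,

$$\delta(D_p(z),D_p(z'))\ge c\min(\|z-z'\|/\epsilon_n,\ u^2),$$

where $c$ depends only on $G$. When $\|z-z'\|/\epsilon_n$ is below a large constant, this follows from Lemma 2.13(i). Otherwise it follows from both parts of that lemma and the triangle inequality.

Distinct blocks are at least $l$ lattice steps apart. By Lemma 2.11(ii),

$$\limsup_nb_2\le C_{G,a}\sum_{j\in\mathbb Z^d,\ \|j\|\ge l}e^{-ca\|j\|/6},$$

which tends to 0 as $l\to\infty$. The Poisson approximation therefore holds, with mean (16) for one value of $p$ and twice that mean for both together. Taking $y\downarrow0$ and $\mu(G)\uparrow1$ gives the lower bounds in the lemma.

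*The remaining balls.* Fix $b$ as in Lemma 2.12. Among the members of $\mathcal D$ at distance more than $b/2$ from $\{D_p(x):x\in G\}$, choose a maximal $b$-separated set $\mathcal F'$. Put $\varepsilon=b/(2n\theta^2)$.

The neighbourhoods (11) of the members of $\mathcal F'$ are disjoint and consist of generalised balls with mass in $[p-\varepsilon,p+\varepsilon]$. They contain no ball centred at a point $x\in G$, since such a ball differs from $D_p(x)$ by a mass of at most $\varepsilon$. Subtracting (8) from (3), and using (11), we get

$$\#\mathcal F'\le Cb^{-d}\Lambda\,(1-\mu(G)+o(1)).$$

When $a$ is small, Lemma 2.13(i) shows that $\mathcal F'$ and the retained lattice balls together satisfy the hypothesis of Lemma 2.12. The lattice points outside the blocks form a proportion $O(1/l)$ of all retained points. Apply Lemma 2.11(ii), with $D=D'$, to these points and to $\mathcal F'$. This gives

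$$\limsup_nP\big(E_\pm\text{ occurs but none of its blocks exceeds }-7b^{1/4}\big)\le Cb+Cb^{-d}(1-\mu(G))+C_{G,a}/l .$$

Let $l\to\infty$, $a\to0$, $\mu(G)\to1$ and $b\to0$, in this order. The upper bounds follow. □

**Proof of Theorem 2.2**

Choose $p_\pm$ so that $w=\ell_n+t$ exactly, and define $E_\pm$ with the sample $X_1,\dots,X_n$ in place of $N$. Since $\bar f_n(x)/f_{k_n}(x)=n\mu(B_n(x))/k$,

$$\{M_n>w\}\subset E_-\cup E_+\subset\{M_n\ge w\}. \tag{17}$$

We have $L_nk/n=L_ne^{-L_n}\to0$. Choose $A_n\to\infty$ with $A_n\sqrt{L_nk/n}\to0$. Replacing $n$ by $n\pm A_n\sqrt n$ changes $k\chi(np/k)$ by $O(A_n\sqrt{L_nk/n})$, so (9) still holds. Lemma 2.14 thus gives the same limits for the intensities $(n\pm A_n\sqrt n)\mu$ as for $n\mu$.

Couple the processes so that, with probability tending to 1, both the sample and the Poisson process of intensity $n\mu$ lie between these two processes. Each of $E_-$ and $E_+$ is monotone. Its indicator therefore takes the same value for all four configurations, with probability tending to 1.

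Hence $P(E_-\cup E_+)\to1-\exp(-\gamma_de^{-t})$ for the sample as well. The limit is continuous in $t$, and (17) completes the proof. □

## 3. An example

We now prove Theorem 2.5. The construction thickens a classical source of large Delaunay triangulations, namely points placed on two linked spheres, or on two skew lines when $d=3$ (see [12]).

Put $a=m-1$ and $b=d-m$, so that $1\le a\le b$ and $a+b=d-1$. Write the points of the unit sphere $S^d$ as $(v,w)\in\mathbb R^{a+1}\times\mathbb R^{b+1}$. For a small $\eta\in(0,1/2)$, to be chosen below, and for large $j$, let

$$t_j=e^{-\sqrt j},\qquad\varepsilon_j=t_j/j,\qquad p_j=t_j^{(d-1)/2-\eta}.$$

Consider the tubes $T_j=\{\|w\|\le\varepsilon_j\}$ and $T_j'=\{\|v\|\le\varepsilon_j\}$, and the caps

$$C_{\xi,\zeta}=\{\langle v,\xi\rangle+\langle w,\zeta\rangle\ge1-t_j\},\qquad\xi\in S^a,\ \zeta\in S^b .$$

These caps have angular radius close to $\pi/4$. We restrict $\xi$ and $\zeta$ to small fixed open sets, so that all the caps lie in one hemisphere $\Omega$.

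The cap $C_{\xi,\zeta}$ contains the two *cores*

$$A_\xi=T_j\cap\{\langle v,\xi\rangle\ge1-t_j+\varepsilon_j\},\qquad A'_\zeta=T'_j\cap\{\langle w,\zeta\rangle\ge1-t_j+\varepsilon_j\}.$$

The sets $A_\xi$ and $C_{\xi,\zeta}\cap T_j$ occupy equivalent proportions of $T_j$, of order $t_j^{a/2}$. The same holds in $T_j'$, with order $t_j^{b/2}$.

Let $\mu_j$ have constant density on $T_j\cap\Omega$, constant density on $T_j'\cap\Omega$, and no other mass. Choose the two constants so that

$$\mu_j(C_{\xi,\zeta}\cap T_j)=\frac{a\,p_j}{d-1},\qquad\mu_j(C_{\xi,\zeta}\cap T'_j)=\frac{b\,p_j}{d-1}.$$

By symmetry, they do not depend on $\xi$ or $\zeta$.

The tube $T_j$ has mass $O(t_j^{b/2-\eta})$ and volume of order $\varepsilon_j^{b+1}$. The $r$-th power of the density thus has integral over $T_j$ at most

$$Cj^C\,t_j^{\,r(b/2-\eta)-(b+1)(r-1)} .$$

The same bound holds on $T_j'$ with $a$ in place of $b$. Since

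$$r<\frac{2(a+1)}{a+2}\le\frac{2(b+1)}{b+2},$$

both exponents of $t_j$ are positive when $\eta$ is small.

Stereographic projection maps $\Omega$ onto a ball with bounded distortion, and it sends the caps to balls. Composing with similarities, place the measures $\mu_j$, $j\ge j_0$, in disjoint balls of radii $j^{-2}$ inside a bounded set. This multiplies the integrals above by at most $Cj^C$, so they remain summable. For large $j_0$ the total mass is less than 1, and we spread the rest uniformly on one more ball. The result is a compactly supported density in $L^r$. If we use sufficiently large disjoint balls instead, we obtain a bounded density. The argument below applies to both.

Fix $\eta'>0$ with $1+\eta'<(d-1)/(d-1-2\eta)$, and let $k=k_n$ satisfy (1). Define $p<k/n$ by $k\chi(np/k)=(1+\eta')L_n$, so that

$$k-np\sim\sqrt{2(1+\eta')kL_n}. \tag{18}$$

Let $j$ be the first index with $p_j\le p$. Then $p_j\sim p$, and

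$$\tau:=\log(1/t_j)\sim\frac{2L_n}{d-1-2\eta}.$$

Choose a number of order $e^{a\tau/2}$ of directions $\xi$ with disjoint cores, and a number of order $e^{b\tau/2}$ of directions $\zeta$ with disjoint cores.

Each core $A_\xi$ contains a binomial number of sample points, with mean equivalent to $ak/(d-1)$. We have $\tau\to\infty$ and $\tau=o(k)$, and multinomial counts are negatively associated. By the moderate deviation estimate for the binomial law, with probability tending to 1 one of these counts exceeds its mean by at least

$$(1-o(1))\sqrt{2\cdot\frac{ak}{d-1}\cdot\frac{a\tau}2}=(1-o(1))\,a\sqrt{\frac{k\tau}{d-1}} .$$

The same holds for the cores $A'_\zeta$, with $b$ in place of $a$.

Enlarge the image of each $C_{\xi,\zeta}$ concentrically until it has mass $p$. Outside its two cores, the resulting ball has mass $o(p)$. There are $e^{O(L_n)}$ pairs $(\xi,\zeta)$. By Bernstein's inequality, with probability tending to 1 the counts in all these remainders differ from their means by $o(\sqrt{kL_n})$.

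Combining the best $\xi$ with the best $\zeta$, we find a ball of mass $p$ that contains at least

$$np+(1-o(1))\sqrt{(d-1)k\tau}$$

sample points. By (18) and the choice of $\eta'$, this number exceeds $k$. At the centre $x$ of that ball, $\mu(B_n(x))\le p$. Hence $M_n\ge(1+\eta')L_n$ with probability tending to 1. □

In practice, then, discontinuities, zeros of the density and an irregular support do not affect the asymptotic critical value of the band. Under (H), it can be obtained by simulation from any one convenient density, although no uniformity in $f$ is claimed for the convergence. What can invalidate the band is a strong concentration of mass near lower-dimensional sets, or a heavy and irregular tail.
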